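\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\renewcommand{\d}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
\Large
The Ruin Time of a Reinsurance Pool and the Order Statistics of Individual Ruin Times

\vspace{1em}
\normalsize
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $n$ firms with independent jump-diffusion inputs which cover each other's deficits through the minimal solution of a Skorokhod problem in the orthant. Suppose that each unit received by one firm costs every other firm $1/(m-1)$, for an integer $2\le m\le n$, and that the inputs share a Lundberg exponent. If there are no downward jumps, we show that the ruin probability of the pool equals the probability that at least $m$ of the firms would be ruined on their own. With downward jumps we obtain two-sided Lundberg bounds of the same form. For identically distributed Brownian inputs, the ruin time lies stochastically between the mean of the first $m$ individual ruin times and the $m$th of them, and the upper bound also holds for exponential claims. For Brownian inputs with positive drifts, we find all irreducible reflection matrices which admit an exact formula of this kind. The results concern the models of \cite{BC,BHJ}, and give explicit absorption probabilities beyond the single exponentials of \cite{FR}.
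\end{abstract}

\section{Introduction}

Let $n\ge2$. On a filtered probability space satisfying the usual conditions, take independent L\'evy processes
\begin{equation*}
Y^i_t=c_it+\sigma_iW^i_t-Z^i_t,\quad 1\le i\le n,
\end{equation*}
where $c_i\in\R$, $\sigma_i\ge0$, $W^i$ is a Brownian motion, and $Z^i$ is a compound Poisson process with L\'evy measure $\mu_i$, possibly zero. The jumps of $Z^i$ may have either sign, and we call the positive ones \emph{claims}. Let $Q=(q_{ij})$ be a non-negative $n\times n$ matrix with zero diagonal, and put $R=I-Q$. For initial capitals $x\in\R^n_+$, the reflected system is
\begin{equation}\label{eq:ps}
X_t=x+Y_t+RL_t,\qquad L^i_t=\sup_{s\le t}\big(x_i+Y^i_s-(QL_s)_i\big)_-,\quad 1\le i\le n,
\end{equation}
where $(a)_\pm=\max(\pm a,0)$. Inequalities between vectors are coordinatewise.

\medskip

Call a path $K$ \emph{admissible} on $[0,t]$ if it is non-negative, non-decreasing, and $x+Y+RK\ge0$ there. The \emph{ruin time} is
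\begin{equation*}
\tau^*=\sup\{t\ge0:\text{some path is admissible on }[0,t]\}.
\end{equation*}
It is non-increasing in the entries of $Q$. Every solution of \eqref{eq:ps} is admissible, and by Lemma \ref{lem:min} the least admissible path is a solution on $[0,\tau^*)$. We always write $(X,L)$ for this solution. When $\sigma_i=0$ and $c_i\ge0$ for all $i$, it is the minimal solution of Baker and Chatterjee \cite[Corollary 1]{BC}. For driftless Brownian inputs, $\tau^*$ is the breakdown time of Baker, Hambly and Jettkant \cite[Theorem 1.4]{BHJ}.

\medskip

In insurance terms, $L^j$ is the aid that firm $j$ has received from a pool, and each unit of it costs firm $i$ the amount $q_{ij}$. Without the pool, firm $i$ would fail at
\begin{equation*}
T^i=\inf\{t\ge0:x_i+Y^i_t<0\}.
\end{equation*}
Let $T_{(1)}\le\dots\le T_{(n)}$ be these times in increasing order. The simulations in \cite{BC} place the distribution of $\tau^*$ for two firms between those of $T_{(1)}$ and $T_{(2)}$. We ask which of the $n$ order statistics a larger pool resembles.

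\medskip

When all off-diagonal entries of $Q$ equal $q$, the relevant rank is $1+1/q$. The comparison is not pathwise: one large deficit can ruin the pool, while many small ones may leave it intact. In law, however, it can be exact. Theorem \ref{thm:ruin} treats the infinite horizon under a Lundberg condition, Theorem \ref{thm:time} treats finite horizons for two classes of identically distributed inputs, and Theorem \ref{thm:rigid} is a converse for Brownian inputs. In Section \ref{sec:app} we use these results to find how much capital a large pool needs in order to withstand a given level of friction.

\section{Main Results}

When can the ruin probability $\psi(x)=\bP(\tau^*<\infty)$ be computed? If the spectral radius $\rho(Q)$ is less than $1$, it vanishes \cite{HR,Reiman}. For two independent compound Poisson firms, Ivanovs and Boxma \cite{IB} express its Laplace transform through Wiener--Hopf factors. For Brownian motion in the quadrant it is studied in \cite{EFH}, and the cases in which it is a sum of exponentials are found in \cite{FF}. The closest result in higher dimensions is that of Franceschi and Raschel \cite{FR}. They consider Brownian motion with positive drift and general covariance which can be absorbed only at the apex, and show that $\psi$ is a single exponential when $\det R=0$. They also state a version for absorption on one face. In the systems below, ruin can occur on any of $\binom nm$ faces, and we know of no earlier closed formula for such systems.

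\medskip

For $p\in\R^n$ and $A\subseteq\{1,\dots,n\}$, set
\begin{equation*}
P_A(p)=\prod_{j\in A}p_j\prod_{j\notin A}(1-p_j),\qquad \Pi_m(p)=\sum_{|A|\ge m}P_A(p).
\end{equation*}
For $p\in[0,1]^n$, $\Pi_m(p)$ is the probability of at least $m$ successes in independent trials with success probabilities $p_j$. A number $\gamma_i>0$ is a \emph{Lundberg exponent} of $Y^i$ if $\E e^{-\gamma_iY^i_1}=1$. Given one, let $\xi_i$ be distributed as a claim of firm $i$ and put
\begin{equation*}
a_i=\inf\Big\{1\big/\E\big[e^{\gamma_i(\xi_i-z)}\,\big|\,\xi_i>z\big]:\ z\ge0,\ \bP(\xi_i>z)>0\Big\},
\end{equation*}
with $a_i=1$ if firm $i$ has no claims. This is the constant in the classical bounds $a_ie^{-\gamma_ix_i}\le\bP(T^i<\infty)\le e^{-\gamma_ix_i}$ for a single firm (see \cite[Chapter IV]{AA}). Finally, set
\begin{equation*}
s(A,i)=\frac1{\gamma_i}\sum_{j\in A}\gamma_jq_{ji},\quad i\in A.
\end{equation*}

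\begin{theorem}\label{thm:ruin}
Suppose that each $Y^i$ has a Lundberg exponent $\gamma_i$, and let $1\le m\le n$.
\begin{enumerate}[label=(\alph*)]
\item If $Q$ is irreducible and $s(A,i)\le1$ whenever $i\in A$ and $|A|=m$, then
\begin{equation*}
\psi(x)\le\Pi_m\big(e^{-\gamma_1x_1},\dots,e^{-\gamma_nx_n}\big).
\end{equation*}
\item If $s(A,i)\ge1$ whenever $i\in A$ and $|A|=m$, and fewer than $m$ of the inputs are identically zero, then
\begin{equation*}
\psi(x)\ge\Pi_m\big(a_1e^{-\gamma_1x_1},\dots,a_ne^{-\gamma_nx_n}\big).
\end{equation*}
\item If the hypotheses of (a) and (b) both hold, no input is identically zero, and there are no claims, then
\begin{equation*}
\bP(\tau^*<\infty)=\bP(T_{(m)}<\infty).
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
With a common exponent and $q_{ij}=q$ for $i\ne j$, we have $s(A,i)=(m-1)q$, so (c) applies when $m=1+1/q$. The inputs need not have the same law. For example, three Brownian firms with $2c_i/\sigma_i^2=\gamma$ and $q=1$ have
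\begin{equation*}
\psi(x)=e^{-\gamma(x_1+x_2)}+e^{-\gamma(x_1+x_3)}+e^{-\gamma(x_2+x_3)}-2e^{-\gamma(x_1+x_2+x_3)}.
\end{equation*}
The Brownian case of (c) with $m=n$ is contained in \cite[Theorem 1]{FR}.
\end{remark}

The next result holds at every horizon, and does not require a positive mean drift.

\begin{theorem}\label{thm:time}
Let $2\le m\le n$, let $q_{ij}=1/(m-1)$ for $i\ne j$, and suppose that $Y^1,\dots,Y^n$ have the same law.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma_1>0$ and there are no claims, then for all $x\in\R^n_+$ and $t\ge0$,
\begin{equation}\label{eq:sandwich}
\bP(T_{(m)}\le t)\le\bP(\tau^*\le t)\le\bP\Big(\frac{T_{(1)}+\dots+T_{(m)}}m\le t\Big).
\end{equation}
\item The first inequality also holds if $\sigma_1=0$, $c_1>0$, and the jumps of $Z^1$ are exponentially distributed claims.
\end{enumerate}
\end{theorem}

One could hope to express $\psi$ for other matrices through a more elaborate function of the set $F=\{i:T^i<\infty\}$. For Brownian inputs this is impossible.

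\begin{theorem}\label{thm:rigid}
Let $Y^i_t=c_it+\sigma_iW^i_t$ with $c_i,\sigma_i>0$, so that $\gamma_i=2c_i/\sigma_i^2$. Let $Q$ be irreducible with $\rho(Q)\ge1$. There is a set function $f$ with $\psi(x)=\E f(F)$ for all $x\in\R^n_+$ if and only if, for some $2\le m\le n$, we have $s(A,i)=1$ whenever $i\in A$ and $|A|=m$.
\end{theorem}

For $m<n$ this condition says that $q_{ij}=\gamma_j/((m-1)\gamma_i)$ for $i\neq j$. For $m=n$ it says that $\gamma^\top Q=\gamma^\top$. The three theorems are proved in Sections \ref{sec:ruin}--\ref{sec:rigid}. We first note that Theorem \ref{thm:ruin} also gives the law of the total aid paid by a surviving pool. We write $|v|$ for the sum of the coordinates of a vector $v\ge0$.

\begin{corollary}\label{coro}
Let $2\le m\le n$ and $q_{ij}=1/(m-1)$ for $i\ne j$. Suppose that the inputs are non-zero, have no claims, and share a Lundberg exponent $\gamma$. Then for $b\ge0$,
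\begin{equation*}
\bP\big(\tau^*=\infty,\ |L_\infty|\le(m-1)b\big)=\bP\big(|F|+N<m\big),
\end{equation*}
where $N$ is independent of $F$ and binomial with parameters $m-1$ and $e^{-\gamma b}$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{coro}]
Add $m-1$ firms with capital $b$ and zero input, keeping all off-diagonal entries equal to $q=1/(m-1)$. By Theorem \ref{thm:ruin}(a) and (b), the enlarged pool survives forever with probability $\bP(|F|+N<m)$. If $\tau^*=\infty$ and $q|L_\infty|\le b$, then $(L,0)$ is admissible for the enlarged pool, which therefore survives.

Conversely, suppose that the enlarged pool survives, and let $(K,K')$ be its least admissible path. This path is continuous by Lemma \ref{lem:min}(i). Summing the constraints of the added firms gives $q|K'|\ge|K|-(m-1)b$. The constraints of the original firms then give
\begin{equation*}
x+Y+RK\ge\big(|K|-(m-1)b\big)_+\one.
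\end{equation*}
Let $\widehat K$ be $K$ stopped when $|K|$ reaches $(m-1)b$. Since $R(K-\widehat K)\le K-\widehat K\le(|K|-(m-1)b)_+\one$, the path $\widehat K$ is admissible for the original pool at all times. Hence $\tau^*=\infty$ and $|L_\infty|\le(m-1)b$.
\end{proof}

\section{Minimal Solutions and Their Increments}

This section collects the facts about \eqref{eq:ps} that we need. We write $Q_J$ for the principal submatrix indexed by $J$, and $\one_A$ for the indicator vector of $A$. Summing the series $\sum_kQ_J^k\one$ shows that
\begin{equation}\label{eq:push}
\rho(Q_J)<1\quad\Longrightarrow\quad\text{there is $v\ge0$ with $(Rv)_j=1$ for all $j\in J$.}
\end{equation}
By \cite[Theorem 1]{BC} and its proof, the set $\{\ell\ge0:y+R\ell\ge0\}$ is non-empty exactly when $y$ lies in the dual $C^*$ of the cone $C=\{u\ge0:u^\top R\le0\}$. It then has a least element $\ell(y)$, which satisfies $\ell=(y-Q\ell)_-$. (This also follows from the iteration below, applied to a constant path.) Put
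\begin{equation*}
\pi(y)=y+R\ell(y)=(y-Q\ell(y))_+\quad\text{for }y\in C^*,
\end{equation*}
and let $\pi(y)$ be a cemetery point $\dagger$ otherwise. If $\theta\le\tau^*$ is finite and $L$ is bounded on $[0,\theta)$, we set $X_\theta=\pi(X_{\theta-}+\Delta Y_\theta)$, with $X_{0-}=x$.

\begin{lemma}\label{lem:min}
(i) The ruin time is a stopping time, and there is a least admissible path $L$ on $[0,\tau^*)$. It is adapted and c\`adl\`ag, it solves \eqref{eq:ps}, and $X_t=\pi(X_{t-}+\Delta Y_t)$ for $t<\tau^*$.

(ii) Suppose that $\rho(Q_J)<1$ whenever $|J|<m$. For $\delta>0$, let
\begin{equation*}
\theta_\delta=\tau^*\wedge\inf\{t<\tau^*:\text{at least $m$ coordinates of $X_t$ are less than }\delta\}.
\end{equation*}
If $\theta_\delta<\infty$, then $L$ is bounded on $[0,\theta_\delta)$, and $X_{\theta_\delta}$ either equals $\dagger$ or has at least $m$ coordinates in $[0,\delta]$.
\end{lemma}

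\begin{proof}
(i) We use the standard iteration (compare \cite{HR} and \cite[Section 5]{BC}). Define $\Gamma[K]^i_t=\sup_{s\le t}(x_i+Y^i_s-(QK_s)_i)_-$. This map is order preserving and non-anticipating, and $\Gamma[K]\le K$ for admissible $K$. Thus the iterates $\Gamma^k[0]$ increase to an adapted limit $L$ which lies below every admissible path. While $L$ is finite, it is a fixed point of $\Gamma$ and hence admissible. So $\tau^*$ is the time at which $L$ becomes infinite, which is a stopping time.

Let $t<\tau^*$ and $v=L_{t+}-L_t$. If $v_i>0$, then $L^i_{t+}=(QL_{t+})_i-x_i-Y^i_t\le L^i_t+(Qv)_i$. Hence $Rv\le0$, so subtracting $v$ from $L$ after time $t$ preserves admissibility. Minimality gives $v=0$. Minimality on $[0,t]$ also gives $\Delta L_t=\ell(X_{t-}+\Delta Y_t)$.

(ii) If $\theta_\delta<\tau^*$, the assertion follows from right continuity. Suppose that $\theta_\delta=\tau^*$. By \eqref{eq:push}, there is $\eta>0$ such that every $y\ge0$ with fewer than $m$ coordinates below $\delta$ satisfies $y+Rv\ge\eta\one$ for some $v\ge0$. If $X_s$ is such a point, then continuing $L$ after time $s$ by the constant $L_s+v$ is admissible until some input has fallen by more than $\eta$. Since $Y$ has left limits, taking $s$ close to $\tau^*$ shows that $L$ is bounded on $[0,\tau^*)$. If $X_{\tau^*}$ were such a point too, the same construction would give an admissible path beyond $\tau^*$, which is impossible.
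\end{proof}

Admissible paths can be concatenated, so at any time $t<\tau^*$ the system restarts from $X_t$ with input $Y_{t+\cdot}-Y_t$. Also, for $u\in C$,
\begin{equation}\label{eq:cone}
0\le u^\top X_s\le u^\top X_t+u^\top(Y_s-Y_t),\quad t\le s<\tau^*.
\end{equation}
The next lemma follows the response of the pool as the deficit of one firm grows.

\begin{lemma}\label{lem:deficit}
Let $y\in\R^n_+$ with $y_i=0$. The set of $z\ge0$ with $y-ze_i\in C^*$ is a closed interval with endpoints $0$ and $z^*\le\infty$. On it, write $\ell_z=\ell(y-ze_i)$, $y(z)=\pi(y-ze_i)$, and $J(z)=\{j:y_j(z)=0\}$. Then $\ell_z$ is continuous, non-decreasing and piecewise affine with finitely many pieces, and $\ell_0=0$. The path $y(z)$ is non-increasing, and $J(z)$ contains $i$ and the support of $\ell_z$. If $z^*<\infty$, then $\rho(Q_{J(z^*)})\ge1$.
\end{lemma}

\begin{proof}
Each coordinate of $\ell_z$ is the value of a linear program whose right-hand side is affine in $z$ and whose feasible set shrinks as $z$ grows. This gives the assertions about the interval and about $\ell_z$. Those about $y(z)$ and $J(z)$ hold because $y(z)$ and $\ell_z$ are the positive and negative parts of $y-ze_i-Q\ell_z$. If $\rho(Q_{J(z^*)})<1$, take $v$ from \eqref{eq:push}. Then $\ell_{z^*}+\varepsilon v$ is feasible for $z^*+\varepsilon$ when $\varepsilon$ is small, a contradiction.
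\end{proof}

Finally, we record It\^o's formula. Let $u$ be bounded and $C^{1,2}$ on $[0,t_0]\times\R^n_+$, and set $u(t,\dagger)=1$. Define $D_iu=\nabla u^\top Re_i$ and
\begin{equation*}
\calG u(t,y)=\partial_tu+\sum_i\Big(c_i\partial_iu+\frac{\sigma_i^2}2\partial_i^2u+\int\big[u(t,\pi(y-ze_i))-u(t,y)\big]\mu_i(\d z)\Big).
\end{equation*}
Let $\theta\le\tau^*\wedge t_0$ be a stopping time such that $L$ is almost surely bounded on $[0,\theta)$. Then
\begin{equation}\label{eq:ito}
u(t\wedge\theta,X_{t\wedge\theta})-\int_0^{t\wedge\theta}\calG u(s,X_s)\,\d s-\sum_i\int_0^{t\wedge\theta}D_iu(s,X_s)\,\d L^{i,c}_s
\end{equation}
is a local martingale. Here the continuous part $L^{i,c}$ of $L^i$ grows only when $X^i=0$. The times $\tau_k=\tau^*\wedge\inf\{t<\tau^*:|L_t|>k\}$ satisfy $\{\tau_k>t_0\}\uparrow\{\tau^*>t_0\}$. So if $0\le u\le1$ and the integrals in \eqref{eq:ito} are non-decreasing, taking $\theta=\tau_k\wedge t_0$ and letting $k\to\infty$ gives
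\begin{equation}\label{eq:sub}
u(0,x)\le\bP(\tau^*\le t_0)+\E\big[u(t_0,X_{t_0});\,\tau^*>t_0\big].
\end{equation}

\section{Proof of Theorem \ref{thm:ruin}}\label{sec:ruin}

The argument rests on the polynomial identity
\begin{equation}\label{eq:pivot}
p_j\,\partial_j\Pi_m(p)=\sum_{|A|=m,\ A\ni j}P_A(p),
\end{equation}
which holds because trial $j$ is pivotal exactly when $m-1$ of the other trials succeed.

\begin{proof}
Multiplying $X^i$, $Y^i$ and $L^i$ by $\gamma_i$ replaces $q_{ij}$ by $\gamma_iq_{ij}/\gamma_j$, so we may assume that all $\gamma_i=1$. In this proof $A$ ranges over sets of size $m$. We have $\one_A^\top Re_i=1-s(A,i)$ for $i\in A$, and $\one_A^\top Re_i\le0$ for $i\notin A$.

For $y\in\R^n$, let $p_j(y)=e^{-y_j}$ in part (a) and $p_j(y)=a_je^{-y_j}$ in part (b). Put $w(y)=\Pi_m(p(y))$ and $w(\dagger)=1$. By \eqref{eq:pivot},
\begin{equation}\label{eq:grad}
-\nabla w(y)=\sum_AP_A(p(y))\,\one_A.
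\end{equation}
The function $w$ is a linear combination of products of distinct factors $e^{-y_j}$. By independence and the Lundberg condition, the generator of $Y$ annihilates each such product. Therefore
\begin{equation}\label{eq:gen}
\calG w(y)=\sum_i\int_{z>y_i}\big[w(\pi(y-ze_i))-w(y-ze_i)\big]\mu_i(\d z),\quad y\in\R^n_+.
\end{equation}

\emph{Part (a).} We first check that $\rho(Q_J)<1$ for $|J|<m$. The column sums of $Q_J$ are at most $1$. If $\rho(Q_J)=1$, then by the Perron--Frobenius theorem some irreducible block $Q_{J'}$, $J'\subseteq J$, has all column sums equal to $1$. Applying the hypothesis to a set containing $J'\cup\{j\}$ gives $q_{ji}=0$ for all $i\in J'$ and $j\notin J'$. This contradicts the irreducibility of $Q$.

Let $y\ge0$ with $y_i=0$. Only sets $A\ni i$ contribute to \eqref{eq:grad}, so $D_iw(y)\le0$. We claim that also
\begin{equation}\label{eq:claim}
w(\pi(y-ze_i))\le w(y-ze_i),\quad z\ge0.
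\end{equation}
Use the notation of Lemma \ref{lem:deficit}, and abbreviate $P_A(z)=P_A(p(y(z)))$. If $P_A(z)>0$, then $A\supseteq J(z)$. So $A$ contains $i$, the support of $\ell_z$, and, for almost every $z$, the support of $\ell'_z$. Hence $\one_A^\top y'(z)\ge-1$ and $\one_A^\top y(z)\ge\one_A^\top y-z$. The second inequality bounds the factors of $P_A(z)$ indexed by $A$, and $y(z)\le y$ bounds the others, giving $P_A(z)\le e^zP_A(0)$. With \eqref{eq:grad}, the first inequality now yields, for almost every $z<z^*$,
\begin{equation*}
\frac{\d}{\d z}w(y(z))\le\sum_AP_A(z)\le e^z\sum_AP_A(0)=\frac{\d}{\d z}w(y-ze_i).
\end{equation*}
This proves \eqref{eq:claim} for $z\le z^*$. If $z^*<\infty$, then $|J(z^*)|\ge m$ by Lemma \ref{lem:deficit}. For $z>z^*$ we then have $w(y-ze_i)\ge w(y-z^*e_i)\ge w(y(z^*))=1$, which completes the proof of \eqref{eq:claim}.

By \eqref{eq:gen} and \eqref{eq:claim}, $\calG w\le0$. Thus $w(X_{t\wedge\theta_\delta})$ is a bounded supermartingale. By Lemma \ref{lem:min}(ii), $w(X_{\theta_\delta})\ge e^{-m\delta}$ when $\theta_\delta<\infty$, so
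\begin{equation*}
w(x)\ge e^{-m\delta}\,\bP(\theta_\delta\le t)\ge e^{-m\delta}\,\bP(\tau^*\le t).
\end{equation*}
Let $t\to\infty$ and $\delta\to0$.

\medskip

\emph{Part (b).} Now every $\one_A$ belongs to $C$, so \eqref{eq:grad} gives $D_iw\ge0$ throughout $\R^n_+$. To show that $\calG w\ge0$, let $\zeta$ be the deficit left by a claim at firm $i$, conditioned to be positive. Whatever the capital of that firm was before the claim, we have $\E e^\zeta<\infty$ and
\begin{equation}\label{eq:over}
a_i\,\E[e^{\zeta-z}\mid\zeta>z]\le1\quad\text{whenever $z\ge0$ and }\bP(\zeta>z)>0.
\end{equation}
By \eqref{eq:gen}, it suffices to prove $\E w(y-\zeta e_i)\le\E w(\pi(y-\zeta e_i))$ for $y\ge0$ with $y_i=0$.

We pay the deficit gradually. For $0\le z\le\zeta\wedge z^*$, put
\begin{equation*}
g(z)=w(y-\zeta e_i+R\ell_z)=\Pi_m(p^z),\qquad p^z_i=a_ie^{\zeta-z},\quad p^z_j=a_je^{-y_j(z)}\ \ (j\ne i).
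\end{equation*}
Since $|g'(z)|$ is at most a constant times $e^{\zeta-z}$, Fubini's theorem and \eqref{eq:grad} give
\begin{equation*}
\E g(\zeta\wedge z^*)-\E g(0)=\int_0^{z^*}\sum_A\E\big[P_A(p^z);\,\zeta>z\big]\,\big({-\one_A^\top R\ell'_z}\big)\,\d z.
\end{equation*}
Only the $i$th coordinate of $p^z$ is random, and $P_A$ is affine in that coordinate. Thus $\E[P_A(p^z)\mid\zeta>z]=P_A(\bar p^z)$, where $\bar p^z=\E[p^z\mid\zeta>z]$ lies in $[0,1]^n$ by \eqref{eq:over}. The integrand is therefore non-negative. On $\{\zeta\le z^*\}$ we have $g(\zeta)=w(\pi(y-\zeta e_i))$. If $\bP(\zeta>z^*)>0$, then $\E[g(z^*)\mid\zeta>z^*]=\Pi_m(\bar p^{z^*})\le1=w(\dagger)$. This proves $\calG w\ge0$.

By \eqref{eq:sub}, it remains to show that $\E[w(X_t);\tau^*>t]\to0$ as $t\to\infty$. For each $A$, the L\'evy process $\one_A^\top Y$ is non-zero and has Lundberg exponent $1$. So for each $b>0$, it falls below $-b$ with some probability $\eta>0$. By \eqref{eq:cone},
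\begin{equation*}
\eta\,\bP\big(\tau^*>t,\ \one_A^\top X_t\le b\big)\le\bP(t<\tau^*<\infty)\longrightarrow0.
\end{equation*}
Since $w(y)\le\sum_Ae^{-\one_A^\top y}$ on $\R^n_+$ and $b$ is arbitrary, the assertion follows.

\medskip

\emph{Part (c).} Here $a_i=1$ and $\bP(T^i<\infty)=e^{-\gamma_ix_i}$, so both bounds equal $\bP(T_{(m)}<\infty)$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{sec:time}

We regard the individual ruin time $T(b)=\inf\{t:b+Y^1_t<0\}$ as a process indexed by the capital $b\ge0$. In case (a), it is a possibly killed subordinator started from $0$, whose Laplace exponent is the right inverse of that of $-Y^1$ \cite[Theorem VII.1]{Bertoin}. It has no drift because $\sigma_1>0$. Let $\nu$ be its L\'evy measure on $(0,\infty]$, with the killing rate placed at $\infty$.

In case (b), let $\beta$ be the parameter of the claim distribution. The descending ladder heights are exponential with parameter $\beta$ and independent of the ladder times. Hence $T(b)$ is a sum of $1+\mathrm{Poisson}(\beta b)$ independent copies of $T(0)$, and we let $\nu$ be $\beta$ times the law of $T(0)$.

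For $y\in\R^n_+$, let $\mathbf T(y)$ have independent coordinates distributed as $T(y_1),\dots,T(y_n)$. Let $f$ be a smooth function on $[0,\infty]^n$ which does not depend on a coordinate once that coordinate exceeds a fixed level. Then $u(t,y)=\E f(t\one+\mathbf T(y))$ satisfies
\begin{equation}\label{eq:deriv}
\partial_ju(t,y)=\E\int\big[f(t\one+\mathbf T(y)+se_j)-f(t\one+\mathbf T(y))\big]\nu(\d s).
\end{equation}
The integral operator preserves this class of functions, so $u$ is smooth up to the boundary. In case (a), the Markov property shows that $u(t+s,y+Y_s)$ is a martingale in $s$ until $y+Y$ leaves the open orthant. As there are no claims, $\calG u=0$ in the open orthant, and by continuity on $\R^n_+$.

\begin{proof}
Write $q=1/(m-1)$ and fix $t_0\ge0$.

\medskip

\emph{The first inequality.} Let $\chi$ be smooth, non-increasing and log-concave, equal to $1$ on $[0,t_0]$ and to $0$ on $[t_0+\varepsilon,\infty]$. The tail function of a smooth log-concave density supported on $[t_0,t_0+\varepsilon]$ will do. Put
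\begin{equation*}
p(t,b)=\E\chi(t+T(b)),\qquad u(t,y)=\Pi_m\big(p(t,y_1),\dots,p(t,y_n)\big).
\end{equation*}
This $u$ has the form above, with $f(r)=\Pi_m(\chi(r_1),\dots,\chi(r_n))$. For $t\le t_0$ we have $\chi(t)=1$, so log-concavity gives $\chi(t+r+s)\le\chi(t+r)\chi(t+s)$ for $r,s\ge0$. By \eqref{eq:deriv},
\begin{equation}\label{eq:hazard}
-\partial_bp(t,b)\ge\kappa_t\,p(t,b),\qquad\kappa_t:=\int(1-\chi(t+s))\,\nu(\d s).
\end{equation}

In case (a), $p(t,0)=1$ and \eqref{eq:hazard} is an equality at $b=0$. Let $y_i=0$, and let $h$ be the probability of exactly $m$ successes with success probabilities $p(t,y_j)$. By \eqref{eq:pivot} and \eqref{eq:hazard},
\begin{equation*}
-\partial_iu=\kappa_th,\qquad-\sum_{j\ne i}\partial_ju\ge(m-1)\kappa_th.
\end{equation*}
Thus $D_iu\ge0$ on this face, and \eqref{eq:sub} applies.

In case (b), $L$ is constant between claims, so we need only show that $\calG u\ge0$. Extend $u$ to $\R^n$ by setting $p(t,b)=1$ for $b<0$. By the Markov property, the generator of $(t,Y^1)$ annihilates $p$ for $b\ge0$ and $t<t_0$. Since $\Pi_m$ is affine in each variable, \eqref{eq:gen} holds with $u(t,\cdot)$ in place of $w$. Deficits are exponential with parameter $\beta$.

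Take $y\ge0$ with $y_i=0$ and apply Lemma \ref{lem:deficit}. Here $z^*<\infty$ because $\one\in C$. On an interval where $J(z)=J$ is constant, summing the coordinates in $J$ gives $(1-q(|J|-1))|\ell'_z|=1$. Hence $|J|<m$, and
\begin{equation*}
y_j'(z)=-q|\ell'_z|=-\frac1{m-|J|},\quad j\notin J.
\end{equation*}
Let $\tilde p^z_i=1$ and $\tilde p^z_j=p(t,y_j(z))$ for $j\ne i$. Put $g(z)=\Pi_m(\tilde p^z)$ and $h(z)=\sum_{|A|=m}P_A(\tilde p^z)$. Then $g(z)-u(t,y(z))=(1-p(t,0))h(z)$, while $\kappa_t=\beta(1-p(t,0))$. By \eqref{eq:pivot} and \eqref{eq:hazard},
\begin{equation*}
g'(z)\ge\kappa_t\sum_{|A|=m}\frac{|A\setminus J|}{m-|J|}\,P_A(\tilde p^z)\ge\kappa_th(z)=\beta\big(g(z)-u(t,y(z))\big).
\end{equation*}
Multiplying by $e^{-\beta z}$, integrating, and using $g(z^*)\le1$, we obtain
\begin{equation*}
g(0)\le e^{-\beta z^*}+\int_0^{z^*}\beta e^{-\beta z}u(t,y(z))\,\d z.
\end{equation*}
For an exponential deficit $\zeta$, the left side is $u(t,y-\zeta e_i)$ and the right side is $\E u(t,\pi(y-\zeta e_i))$. So $\calG u\ge0$.

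In both cases, \eqref{eq:sub} now gives
\begin{equation*}
\bP(T_{(m)}\le t_0)\le u(0,x)\le\bP(\tau^*\le t_0)+\E\big[u(t_0,X_{t_0});\,\tau^*>t_0\big].
\end{equation*}
As $\varepsilon\to0$, we have $p(t_0,b)\le\bP(T(b)\le\varepsilon)\to0$ for $b>0$, and in case (b) also for $b=0$. In case (a), $X_{t_0}$ almost surely has fewer than $m$ zero coordinates on $\{\tau^*>t_0\}$. Indeed, $\one_A\in C$ for $|A|=m$, and $\one_A^\top(Y_s-Y_{t_0})$ takes negative values immediately after $t_0$, so this follows from \eqref{eq:cone}. The last expectation therefore tends to $0$.

\medskip

\emph{The second inequality.} Assume (a). Let $S(r)$ be the mean of the $m$ smallest coordinates of $r\in[0,\infty]^n$. Let $\varphi$ be smooth, non-decreasing, and constant on $[t_0,\infty]$, with Lipschitz constant $\lambda$. Since $t_0$ is arbitrary, it suffices to show that $\E\varphi(S(\mathbf T(x)))\le\E\varphi(\tau^*)$. Take an independent random vector $U$ with a smooth density supported in $[0,1]^n$, and set
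\begin{equation*}
u_\varepsilon(t,y)=\E\varphi\big(S(t\one+\mathbf T(y)+\varepsilon U)\big).
\end{equation*}
For $\varepsilon>0$ this function has the form considered in \eqref{eq:deriv}, so $\calG u_\varepsilon=0$. Moreover $u_\varepsilon\to u_0$ uniformly.

Let $y_i=0$ and $r=t\one+\mathbf T(y)+\varepsilon U$, so that $r_i\le r_j+\varepsilon$ for all $j$. Write $\Delta_j=\varphi(S(r+se_j))-\varphi(S(r))$. If $S(r)=\infty$, all $\Delta_j$ vanish. Otherwise, let $r_{(m+1)}$ be the $(m+1)$th smallest coordinate, taken to be $\infty$ if $m=n$. Let $d_j=r_{(m+1)}-r_j$ if $r_j<r_{(m+1)}$, and $d_j=0$ if not. Then
\begin{equation*}
S(r+se_j)-S(r)=\frac{s\wedge d_j}m,\qquad d_j\le d_i+\varepsilon,
\end{equation*}
and so $\Delta_j\le\Delta_i+\lambda(s\wedge\varepsilon)/m$. At most $m$ of the $d_j$ are non-zero. Thus either at most $m-1$ of the $\Delta_j$ with $j\ne i$ are non-zero, or $m$ of them are and $\Delta_i=0$. In each case $q\sum_{j\ne i}\Delta_j\le\Delta_i+\lambda(s\wedge\varepsilon)$. By \eqref{eq:deriv}, on the face $y_i=0$,
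\begin{equation*}
D_iu_\varepsilon\ge-\eta_\varepsilon,\qquad\eta_\varepsilon:=\lambda\int(s\wedge\varepsilon)\,\nu(\d s)\longrightarrow0\quad\text{as }\varepsilon\to0.
\end{equation*}

Here $L$ is continuous and $\dagger$ is never reached. Lemma \ref{lem:min}(ii) applies because $\rho(Q_J)=q(|J|-1)$ for non-empty $J$. With $\theta=\theta_\delta\wedge\tau_k\wedge t_0$, formula \eqref{eq:ito} gives $u_\varepsilon(0,x)\le\E u_\varepsilon(\theta,X_\theta)+k\eta_\varepsilon$. Let $\varepsilon\to0$ and then $k\to\infty$. Since $\tau_k\ge\theta_\delta\wedge t_0$ for large $k$, we obtain
\begin{equation*}
\E\varphi(S(\mathbf T(x)))=u_0(0,x)\le\E u_0\big(\theta_\delta\wedge t_0,X_{\theta_\delta\wedge t_0}\big).
\end{equation*}
If $\theta_\delta>t_0$, the variable on the right equals $\varphi(t_0)=\varphi(\tau^*)$. Otherwise $X_{\theta_\delta}$ has $m$ coordinates in $[0,\delta]$, and that variable is at most $\varphi(\tau^*)+\lambda m\,\E[T(\delta)\wedge t_0]$. Letting $\delta\to0$ completes the proof.
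\end{proof}

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:rigid}

We show that the boundary conditions make the minimal sets $B$ with $\rho(Q_B)\ge1$ the circuits of a uniform matroid.

\begin{proof}
Sufficiency is Theorem \ref{thm:ruin}(c). For necessity, rescale so that all $\gamma_i=1$, and suppose that $\psi(x)=\sum_Bf(B)P_B(p)$ with $p_j=e^{-x_j}$.

To identify $f(B)$, set $x_j=0$ for $j\in B$ and let the other coordinates tend to infinity. If $\rho(Q_B)\ge1$, a left Perron vector of $Q_B$, extended by zero, lies in $C$. Then $\tau^*=0$ by \eqref{eq:cone}, so $f(B)=1$. If $\rho(Q_B)<1$ or $B=\emptyset$, take $v$ from \eqref{eq:push} and let $M=\max_j\sup_t(-Y^j_t)$, which is finite. The constant path $Mv$ is admissible forever once the other coordinates are large enough, so $f(B)=0$.

Call the minimal sets with $f=1$ \emph{circuits}. Let $c(B)$ be the intersection of the circuits contained in $B$, with $c(B)=\emptyset$ if there are none. For $j\in B$, the difference $f(B)-f(B\setminus\{j\})$ is the indicator of $j\in c(B)$. Therefore
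\begin{equation*}
-\nabla\psi=\sum_BP_B(p)\,\one_{c(B)}.
\end{equation*}

Start from a point $x$ whose only zero coordinate is $x_i$, and stop on leaving a small ball around it. Until then, only $L^i$ grows, and it does so immediately. The stopped process $\psi(X)$ is a martingale by the strong Markov property, and $\calG\psi=0$ by the form of $\psi$. So $\int D_i\psi(X)\,\d L^i$ vanishes by \eqref{eq:ito}, and continuity gives $D_i\psi(x)=0$. On the face $p_i=1$, the polynomials $P_B$ with $B\ni i$ are linearly independent and the others vanish. Hence
\begin{equation}\label{eq:bc}
\one_{c(B)}^\top Re_i=0\quad\text{whenever }i\in B.
\end{equation}

If $E$ is a circuit, then $Q_E$ is irreducible by minimality, and its column sums equal $1$ by \eqref{eq:bc}. Suppose that $B$ contains $E$ and a second circuit. Then $c(B)$ is a proper subset of $E$, and by \eqref{eq:bc} its indicator is a left fixed vector of $Q_E$. Irreducibility forces $c(B)=\emptyset$. So deleting any element from the union of two distinct circuits leaves a set which contains a circuit. This is the circuit elimination axiom, and our circuits are those of a matroid \cite[Section 1.1]{Oxley}.

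Circuits exist because $\rho(Q)\ge1$. Take one of the smallest size $m$, noting that $m\ge2$, and let $H$ be its closure in the matroid. The rank of $H$ is $m-1$, so every $m$-element subset of $H$ is a circuit. Let $j\in H$ and $i\notin H$, and choose a circuit $E\subseteq H$ containing $j$. Since $H$ is closed, $E$ is the only circuit in $B=E\cup\{i\}$. Thus $c(B)=E$, and \eqref{eq:bc} gives $q_{ji}=0$. As $Q$ is irreducible, $H$ must be all of $\{1,\dots,n\}$. Every $m$-element set $A$ is therefore a circuit, and $s(A,i)=1$ for $i\in A$.
\end{proof}

\section{Application to Reinsurance}\label{sec:app}

Suppose that each unit of aid costs $1+\alpha$, where $\alpha>0$, and that this cost is shared equally among the other firms. Then
\begin{equation*}
q=\frac{1+\alpha}{n-1},\qquad m_\alpha:=1+\frac1q=\frac{n+\alpha}{1+\alpha}.
\end{equation*}
If the inputs are non-zero and share a Lundberg exponent $\gamma$, Theorem \ref{thm:ruin} gives
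\begin{equation}\label{eq:bracket}
\Pi_{\lceil m_\alpha\rceil}\big(a_1e^{-\gamma x_1},\dots,a_ne^{-\gamma x_n}\big)\le\psi(x)\le\Pi_{\lfloor m_\alpha\rfloor}\big(e^{-\gamma x_1},\dots,e^{-\gamma x_n}\big).
\end{equation}
Let every firm start with capital $b$, and let $n\to\infty$ with $\alpha$ and $\gamma$ fixed. The upper bound is a binomial tail, and $m_\alpha/n\to1/(1+\alpha)$. So the ruin probability decays exponentially in $n$ whenever $b$ exceeds
\begin{equation*}
b_c=\frac{\log(1+\alpha)}{\gamma}.
\end{equation*}
For inputs without claims, such as Brownian approximations of the surplus, this threshold is sharp: \eqref{eq:bracket} gives $\psi\to1$ for $b<b_c$. In that case the central limit theorem also gives
\begin{equation*}
\psi\longrightarrow1-\Phi\Big(\frac s{\sqrt\alpha}\Big)\quad\text{when }b=b_c+\frac s{\gamma\sqrt n},
\end{equation*}
where $\Phi$ is the standard normal distribution function. A large pool of such firms is thus safe when the individual ruin probability is below $1/(1+\alpha)$, and fails with high probability when it is above.

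\medskip

Theorem \ref{thm:time} also bounds the breakdown time $T_{\mathrm{MV}}$ of the McKean--Vlasov equation $X_t=\xi+W_t-(1+\alpha)\E L_t+L_t$ of \cite{BHJ}. Suppose that $\xi>0$ almost surely, and let $G(t)=\bP(\xi\le|W_t|)$ be the distribution function of the individual ruin time. After rescaling $L$, the $n$-particle system of \cite{BHJ} is \eqref{eq:ps} with $1+1/q=n/(1+\alpha)$. Its breakdown time converges in law to $T_{\mathrm{MV}}$ by \cite[Theorem 1.15]{BHJ}. Condition on the initial capitals and apply \eqref{eq:sandwich} at the integers on either side of $1+1/q$, using the monotonicity of $\tau^*$ in $q$. Convergence of the empirical quantiles then yields
\begin{equation*}
(1+\alpha)\int_0^{1/(1+\alpha)}G^{-1}(v)\,\d v\le T_{\mathrm{MV}}\le G^{-1}\Big(\frac1{1+\alpha}\Big).
\end{equation*}

\medskip

Finally, take two independent and identically distributed compound Poisson firms with positive premium rate and exponential claims. Here $q=1+\alpha\ge1$. Theorem \ref{thm:time}(b), monotonicity in $q$, and the pathwise bound $\tau^*\ge T_{(1)}$ show that
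\begin{equation*}
\bP(T^1\le t,\ T^2\le t)\le\bP(\tau^*\le t)\le\bP(T^1\le t\text{ or }T^2\le t)
\end{equation*}
for all horizons, capitals and frictions. This ordering is observed numerically in \cite{BC}, where it is derived for the slopes at $t=0$. The simulations there include a common stream of claim arrivals. Our proofs use independence, and do not cover that case.

\begin{thebibliography}{EFH21}

\bibitem[AA10]{AA} S. Asmussen and H. Albrecher. \emph{Ruin Probabilities}. 2nd ed. World Scientific, 2010.

\bibitem[BC25]{BC} G. Baker and A. Chatterjee. Minimal solutions to the Skorokhod reflection problem driven by jump processes and an application to reinsurance. 2025. arXiv:2512.24491.

\bibitem[Ber96]{Bertoin} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem[BHJ25]{BHJ} G. Baker, B. Hambly and P. Jettkant. Particle systems and McKean--Vlasov dynamics with singular interaction through local times. 2025. arXiv:2503.08837.

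\bibitem[EFH21]{EFH} P. Ernst, S. Franceschi and D. Huang. Escape and absorption probabilities for obliquely reflected Brownian motion in a quadrant. 2021. arXiv:2101.01246.

\bibitem[FF24]{FF} J. Flin and S. Franceschi. Reflected Brownian motion in a wedge: sum-of-exponential absorption probability at the vertex and differential properties. 2024. arXiv:2403.12661.

\bibitem[FR22]{FR} S. Franceschi and K. Raschel. A dual skew symmetry for transient reflected Brownian motion in an orthant. 2022. arXiv:2208.00224.

\bibitem[HR81]{HR} J. M. Harrison and M. I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.} 9 (1981), 302--308.

\bibitem[IB15]{IB} J. Ivanovs and O. Boxma. A bivariate risk model with mutual deficit coverage. 2015. arXiv:1501.02927.

\bibitem[Oxl11]{Oxley} J. Oxley. \emph{Matroid Theory}. 2nd ed. Oxford University Press, 2011.

\bibitem[Rei84]{Reiman} M. I. Reiman. Open queueing networks in heavy traffic. \emph{Math. Oper. Res.} 9 (1984), 441--458.

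\end{thebibliography}

\end{document}
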